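\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\widehat{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for Stochastic Gradient Methods\\ with Block Diagonal Matrix Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yun, Lozano and Yang bounded the gradients along any \textsc{Adam}-type method with a block diagonal preconditioner by two quantities: the size of the preconditioned stochastic gradients and the variation of the preconditioner. We prove this theorem in about a page. The proof applies Jensen's inequality to the momentum update with one concave quadratic, and then sums by parts. It uses no extrapolated iterates, no unrolling of the momentum, and no separate estimate of the step lengths. It gives explicit constants and shows that the original assumption of bounded steps is unnecessary. The constants are dimension-free when gradients are bounded in the Euclidean norm, which is the bound the original proof uses. An example shows that they cannot be dimension-free under the $\ell_\infty$ bound printed in the original statement. We also give short proofs of the accompanying results on \textsc{AdaGrad} and on large minibatches.
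\end{abstract}

\section{Introduction}

Adaptive methods such as \textsc{AdaGrad}~\cite{duchi} and \textsc{Adam}~\cite{kingma} multiply a stochastic gradient, or a moving average of such gradients, by a matrix built from the gradients seen so far. After Reddi et al.~\cite{reddi} showed that \textsc{Adam} can fail to converge, Chen et al.~\cite{chen} gave a sufficient condition for convergence on non-convex problems that applies to an arbitrary diagonal preconditioner. Yun, Lozano and Yang~\cite{yun} extended the condition to block diagonal preconditioners, and later developed these methods under the name \textsc{AdaBlock}~\cite{adablock}. The extension, Theorem~1 of~\cite{yun}, is our subject.

Most of the work in proving it goes into the momentum. The proofs in~\cite{chen,yun} follow an extrapolated iterate $z_t=x_t+\frac{\beta_{1,t}}{1-\beta_{1,t}}(x_t-x_{t-1})$, a device from the heavy-ball literature~\cite{ghadimi}. In~\cite{yun} this leads to nine error terms and eight lemmas. Other routes are known for particular algorithms. Zou et al.~\cite{zou} derive a recursion for the expected quadratic upper bound on $f(x_{t+1})-f(x_t)$, and D\'efossez et al.~\cite{defossez} expand the momentum as a sum of past gradients. Gratton and Toint~\cite{gratton} dispense with bounded gradients, for preconditioners that accumulate as in \textsc{AdaGrad}.

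The simplest earlier argument that we know, and the closest to ours, is the analysis of \textsc{AMSGrad} by Alacaoglu et al.~\cite{alacaoglu}. They avoid $z_t$ by solving the momentum recursion for the gradient and summing an inner product by parts. As in~\cite{zou,defossez}, smoothness then leaves the sum $\sum_t\|x_{t+1}-x_t\|^2$, which needs a second argument that goes through the momentum recursion again. We remove this second argument. We sum by parts the inner product \emph{minus a multiple of the squared step}. This function is concave, so it passes through the momentum average with the right sign, and its quadratic part cancels every error that smoothness produces. Putting a squared step into a Lyapunov function is itself an old idea~\cite{zavriev}, used together with $z_t$ for stochastic momentum in~\cite{liu,defazio}. The summation by parts is that of~\cite{alacaoglu}, and our treatment of the noise is that of~\cite{chen,yun}.

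\textbf{Contributions.}
\begin{itemize}[topsep=2pt,itemsep=1mm,parsep=0pt]
\item We prove a deterministic descent inequality for momentum driven by arbitrary vectors (Lemma~\ref{lem:momentum}), and obtain the main theorem of~\cite{yun} from it by one substitution. The complete proof is in Sections~\ref{sec:lemma} and~\ref{sec:proof}. The only outside fact it needs is the usual quadratic upper bound for a smooth function.
\item We drop the assumption in~\cite{chen,yun} that the steps are uniformly bounded, and we keep general non-increasing momentum schedules.
\item We show that the dimension-free claim requires the gradient bound to be read in the Euclidean norm (Proposition~\ref{prop:norm}), and we state what holds under an $\ell_\infty$ bound.
\item For completeness we also prove Corollary~1 and Theorem~2 of~\cite{yun}, the latter without its full-rank assumption.
\end{itemize}

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|A\|_{p\to q}$ for the operator norm from $\ell_p$ to $\ell_q$. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. The condition number of $A$ is $\kappa(A)$, and $[T]=\{1,\dots,T\}$.

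\section{Adaptive Gradient Methods with Block Diagonal Matrix Adaptation}

Partition the $d$ coordinates into $r$ groups, and let $g^{(j)}$ be the part of a vector $g$ in group $j$. Algorithm~\ref{alg} is the framework of~\cite{yun}. It keeps only those entries of the outer product $g_tg_t^\top$ whose two indices lie in the same group. The cases $r=d$ and $r=1$ are diagonal and full matrix adaptation.

\begin{algorithm}[h]
\caption{Block diagonal matrix adaptation~\cite{yun}}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $x_1\in\R^d$, stepsizes $\alpha_t>0$, momentum parameters $\beta_{1,t}$, a number $\delta\ge0$, and maps $H_t$ whose values are block diagonal positive semidefinite matrices. Set $m_0=0$ and $\V_0=0$.
\For{$t=1,\dots,T$}
\State Draw a stochastic gradient $g_t$ at $x_t$
\State $m_t\gets\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t$
\State $W_t\gets\mathrm{diag}\big(g_t^{(1)}g_t^{(1)\top},\dots,g_t^{(r)}g_t^{(r)\top}\big)$ \ and \ $\V_t\gets H_t(W_1,\dots,W_t)$
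\State $x_{t+1}\gets x_t-A_tm_t$, \ where \ $A_t=\alpha_t(\V_t^{1/2}+\delta I)^{-1}$
\EndFor
\end{algorithmic}
\end{algorithm}

When $\delta=0$, the matrix $\V_t$ is required to be invertible. In~\cite{yun}, $\delta$ is absorbed into $\V_t$, and $A_t$ is written $\alpha_t\V_t^{-1/2}$. If $A_{t,[j]}$ is the $j$-th block of $A_t$, the variation of the preconditioner is
\[
Q_t=\|A_t-A_{t-1}\|=\max_{j\in[r]}\|A_{t,[j]}-A_{t-1,[j]}\| .
\]
We set $A_0=0$, so that $Q_1=\|A_1\|$.

\section{Convergence Analysis}

The goal is to find a nearly stationary point of a possibly non-convex function $f:\R^d\to\R$. Let $\E_t$ denote expectation conditional on $g_1,\dots,g_{t-1}$. These vectors determine $x_t$ and $A_{t-1}$.

\paragraph{Convergence for a fixed minibatch size.}

\begin{assumption}\label{ass}
\textbf{(a)} The gradient $\nabla f$ is $L$-Lipschitz with $L>0$, and $f_*=\inf f>-\infty$.
\textbf{(b)} For some $G>0$ and all $t$, $\|\nabla f(x_t)\|\le G$ and $\|g_t\|\le G$.
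\textbf{(c)} The noise $\zeta_t=g_t-\nabla f(x_t)$ satisfies $\E_t[\zeta_t]=0$.
\textbf{(d)} $1>\beta_1\ge\beta_{1,1}\ge\beta_{1,2}\ge\dots\ge0$.
\end{assumption}

Condition (c) holds for independent centered noise, and it is the form in which~\cite{yun} uses independence. The norm in (b) is discussed below. A fifth condition in~\cite{yun}, that $\|A_tm_t\|\le D_\infty$ for all $t$, will not be needed.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, for every $T\ge1$ the iterates of Algorithm~\ref{alg} satisfy
\begin{equation}\label{eq:main}
\E\Bigg[\sum_{t=1}^T\ip{\nabla f(x_t)}{A_t\nabla f(x_t)}\Bigg]
\le\E\Bigg[C_1\sum_{t=1}^T\|A_tg_t\|^2+C_2\sum_{t=2}^TQ_t+C_3\sum_{t=2}^{T-1}Q_t^2\Bigg]+C_4,
\end{equation}
where, with $b=\beta_1/(1-\beta_1)$,
\[
C_1=(1+2b)L,\qquad C_2=(2+b)G^2,\qquad C_3=C_1b^2G^2,\qquad
C_4=f(x_1)-f_*+\frac{G^2}{4L}+2G^2\,\E\|A_1\|.
\]
Moreover, let $\gamma_t$ be the infimum of $\lambda_{\min}(A_t)$ over all possible gradient histories. If the right side of~\eqref{eq:main} is $O(s_1(T))$ and $\sum_{t=1}^T\gamma_t=\Omega(s_2(T))$, then
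\[
\min_{t\in[T]}\E\|\nabla f(x_t)\|^2=O\big(s_1(T)/s_2(T)\big).
\]
\end{theorem}

\textbf{Remarks.} This is Theorem~1 of~\cite{yun}, with the same three sums over the same ranges. None of the constants depends on $T$, and $C_1,C_2,C_3$ depend only on $L$, $G$ and $\beta_1$. The block structure plays no part in the proof.

One discrepancy in~\cite{yun} needs attention. Its assumption is printed as $\|\nabla f(x_t)\|_\infty,\|g_t\|_\infty\le G_\infty$, but its proof uses $G_\infty$ as a bound on Euclidean norms (see the proof of Lemma~3 there). The Euclidean bound is also what~\cite{chen} assumes. Under the printed assumption, Theorem~\ref{thm:main} applies with $G=\sqrt d\,G_\infty$, so~\eqref{eq:main} holds with $C_2$ and $C_3$ proportional to $d$. No proof can make all three constants independent of $d$ under that assumption.

\begin{proposition}\label{prop:norm}
For every $d\ge2$ there is an instance of Algorithm~\ref{alg} with $L=1$, $\beta_1=0$, $G_\infty=3$, i.i.d.\ centered noise, $f$ bounded below and $\|A_tm_t\|=1$ for all $t$, which has the following property. If~\eqref{eq:main} holds for all $T$ with some finite constants $C_1,\dots,C_4\ge0$, then
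\[
C_1+C_2/\sqrt d+C_3/d\ \ge\ \sqrt d/6 .
\]
\end{proposition}

An $\ell_\infty$ bound does give dimension-free constants if the variation is measured in the matching norms. The proof of Theorem~\ref{thm:main} uses $Q_t$ only to bound expressions $|\ip{u}{(A_t-A_{t-1})w}|$, and $Q_t^2$ only to bound $\|(A_t-A_{t-1})m_{t-1}\|^2$. It therefore also gives~\eqref{eq:main} with $G_\infty$ in place of $G$ in $C_2$ and $C_3$, with $\|A_t-A_{t-1}\|_{\infty\to1}$ in place of $Q_t$, with $\|A_t-A_{t-1}\|_{\infty\to2}^2$ in place of $Q_t^2$, and with $G=\sqrt d\,G_\infty$ in $C_4$. For diagonal matrices these two norms are the $\ell_1$ and $\ell_2$ norms of the diagonal, and we recover Theorem~3.1 of~\cite{chen}.

\begin{corollary}[\textsc{AdaGrad}/\textsc{AdaFom}]\label{cor}
Let Assumption~\ref{ass} hold, and take $\delta>0$, $\alpha_t=1/\sqrt t$ and $\V_t=\frac1t\sum_{k=1}^tW_k$. Then $\min_{t\in[T]}\E\|\nabla f(x_t)\|^2=O(\log T/\sqrt T)$.
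\end{corollary}

\paragraph{Convergence for large minibatches.}
The second theorem of~\cite{yun} treats \textsc{RMSprop} and \textsc{Adam} with minibatches of size $M$. It is independent of the first.

\begin{theorem}[\textsc{RMSprop}/\textsc{Adam}]\label{thm:batch}
Let Assumption~\ref{ass} hold, and suppose that $\E_t\|\zeta_t\|^2\le\sigma^2/M$. Take $\delta>0$, $\alpha_t=\alpha$, $\beta_{1,t}=\beta_1\lambda^{t-1}$ with $\lambda\in(0,1)$, and $\V_t=\beta_2\V_{t-1}+(1-\beta_2)W_t$ with $\beta_2\in[0,1)$. Suppose that $\kappa(\beta_2^{1/2}\V_t^{1/2}+\delta I)\le\kappa_{\max}$ for all $t$, and that
\[
1-\beta_2\le\frac{\delta^2}{9G^2\kappa_{\max}^2},\qquad\alpha\le\frac{2\delta}{3L\kappa_{\max}} .
\]
Then, with $C=\frac{\beta_1G^2}{1-\lambda}\big(\frac2\delta+\frac{\alpha L}{2\delta^2}\big)$,
\[
\frac1T\sum_{t=1}^T\E\|\nabla f(x_t)\|^2\le3\big(\sqrt{\beta_2}\,G+\delta\big)
\Bigg[\frac{f(x_1)-f_*}{\alpha T}+\frac{\sigma^2}{M}\Big(\frac{G\sqrt{1-\beta_2}}{\delta^2}+\frac{\alpha L}{2\delta^2}\Big)+\frac CT\Bigg].
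\]
\end{theorem}

\textbf{Remarks.} The statement in~\cite{yun} also assumes that every block has full rank from some time $t_0$ on. It has an extra factor $1/(1-\beta_1)$, it has $f(x_{t_0})$ in place of $f(x_1)$, and its $C$ is unspecified. It follows from Theorem~\ref{thm:batch} on moving $(f(x_1)-f_*)/\alpha$ into $C$. Our proof is the argument of Zaheer et al.~\cite{zaheer} for the diagonal case, which~\cite{yun} also follows, combined with a standard bound on matrix square roots. The original proofs of Corollary~\ref{cor} and Theorem~\ref{thm:batch} use the identity $\lambda_{\min}(gg^\top)=\|g\|^2$, which fails in dimension two or more. The proofs below avoid it.

\section{Concluding Remarks}

The convergence theorem for block diagonal matrix adaptation rests on one deterministic fact. Momentum satisfies the summed descent inequality of the plain gradient method, with $L$ multiplied by $(1+\beta_1)/(1-\beta_1)$ and with one additive constant. A changing preconditioner only perturbs the input to this inequality, by an amount proportional to $Q_t$. Since the inequality holds for every input sequence, it applies equally to methods that precondition or normalize the gradient before averaging.

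\newpage
\appendix
\section*{Supplementary Materials}

\section{Proofs of Main Theorems}

Throughout, $b_t=\beta_{1,t}/(1-\beta_{1,t})$, so that $b\ge b_1\ge b_2\ge\dots\ge0$. We use the standard consequence of Assumption~\ref{ass}(a),
\begin{equation}\label{eq:smooth}
\ip{\nabla f(x)}{s}-\tfrac L2\|s\|^2\le f(x)-f(x-s)\qquad\text{for all }x,s\in\R^d .
\end{equation}

\subsection{Technical Lemma for Theorem~\ref{thm:main}}\label{sec:lemma}

\begin{lemma}\label{lem:momentum}
Let Assumption~\ref{ass}(a) and (d) hold, and put $K=(b+\frac12)L$. Given any vectors $y_1$ and $v_1,\dots,v_T$, define
\[
s_0=0,\qquad s_t=\beta_{1,t}s_{t-1}+(1-\beta_{1,t})v_t,\qquad y_{t+1}=y_t-s_t,\qquad u_t=\nabla f(y_t).
\]
If $\|u_t\|\le G$ for all $t\in[T]$, then
\[
\sum_{t=1}^T\Big(\ip{u_t}{v_t}-K\|v_t\|^2\Big)\le f(y_1)-f_*+\frac{G^2}{4L}.
\]
\end{lemma}

\begin{proof}
Let $q_t(s)=\ip{u_t}{s}-K\|s\|^2$. This function is concave, and for $t\in[T]$ its maximum is $\|u_t\|^2/(4K)\le G^2/(4K)$. Redefine $b_{T+1}=0$. Then
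\begin{align*}
\sum_{t=1}^Tq_t(v_t)
&\overset{(i)}{\le}\sum_{t=1}^T\Big[(1+b_t)\,q_t(s_t)-b_t\,q_t(s_{t-1})\Big]\\
&\overset{(ii)}{=}\sum_{t=1}^T\Big[q_t(s_t)+b_{t+1}\ip{u_t-u_{t+1}}{s_t}\Big]+\sum_{t=1}^T(b_t-b_{t+1})\,q_t(s_t)\\
&\overset{(iii)}{\le}\sum_{t=1}^T\Big[\ip{u_t}{s_t}-\tfrac L2\|s_t\|^2\Big]+\frac{bG^2}{4K}
\ \overset{(iv)}{\le}\ f(y_1)-f_*+\frac{G^2}{4L}.
\end{align*}
The four steps are justified as follows.
\begin{enumerate}[label=(\roman*),topsep=2pt,itemsep=0pt]
\item By concavity, $q_t(s_t)\ge\beta_{1,t}q_t(s_{t-1})+(1-\beta_{1,t})q_t(v_t)$. Divide by $1-\beta_{1,t}$.
\item Shift the index in the second term, using $q_1(s_0)=0$ and $b_{T+1}=0$. Then use $q_t(s)-q_{t+1}(s)=\ip{u_t-u_{t+1}}{s}$.
\item We have $\ip{u_t-u_{t+1}}{s_t}\le L\|s_t\|^2$ and $K-bL=L/2$. The weights $b_t-b_{t+1}$ are non-negative and sum to at most $b$.
\item By~\eqref{eq:smooth}, each bracket is at most $f(y_t)-f(y_{t+1})$. Also $K\ge bL$.\qedhere
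\end{enumerate}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
Write $u_t=\nabla f(x_t)$. Each $m_t$ is a convex combination of $0,g_1,\dots,g_t$, so $\|m_t\|\le G$. Multiplying the momentum update by $A_t$ gives
\[
A_tm_t=\beta_{1,t}A_{t-1}m_{t-1}+(1-\beta_{1,t})(A_tg_t+e_t),\qquad e_t=b_t(A_t-A_{t-1})m_{t-1},
\]
where $e_1=0$ and $\|e_t\|\le bGQ_t$. Apply Lemma~\ref{lem:momentum} with $y_1=x_1$, with $v_t=A_tg_t+e_t$ for $t<T$, and with $v_T=A_Tg_T$. Then $s_t=A_tm_t$ for $t<T$, and so $y_t=x_t$ for all $t\le T$. Since $|\ip{u_t}{e_t}|\le bG^2Q_t$, $\|A_tg_t+e_t\|^2\le2\|A_tg_t\|^2+2b^2G^2Q_t^2$ and $2K=C_1$, every run of the algorithm satisfies
\begin{equation}\label{eq:path}
\sum_{t=1}^T\ip{u_t}{A_tg_t}\le f(x_1)-f_*+\frac{G^2}{4L}+C_1\sum_{t=1}^T\|A_tg_t\|^2+\sum_{t=2}^{T-1}\big(bG^2Q_t+C_3Q_t^2\big).
\end{equation}

We now take expectations. We may assume that the right side of~\eqref{eq:main} is finite, so that $\|A_t\|\le Q_1+\dots+Q_t$ is integrable for $t\le T$. The past determines $u_t$ and $A_{t-1}$, so $\E\ip{u_t}{A_{t-1}\zeta_t}=0$. As $\|\zeta_t\|\le2G$,
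\[
\E\ip{u_t}{A_tu_t}=\E\ip{u_t}{A_tg_t}-\E\ip{u_t}{(A_t-A_{t-1})\zeta_t}\le\E\ip{u_t}{A_tg_t}+2G^2\,\E Q_t .
\]
Summing over $t\in[T]$ and inserting~\eqref{eq:path} gives~\eqref{eq:main}, because $Q_1=\|A_1\|$.

Finally, $A_t\succeq\gamma_tI$ and $\gamma_t\ge0$ is deterministic. The left side of~\eqref{eq:main} is therefore at least $\big(\sum_{t=1}^T\gamma_t\big)\min_{t\in[T]}\E\|u_t\|^2$, which proves the last claim.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

Here and in the proof of Theorem~\ref{thm:batch} we use two facts from~\cite[Chapter~V]{bhatia}. If $0\preceq X\preceq Y$, then $X^{1/2}\preceq Y^{1/2}$. If in addition $X$ is invertible, then $Y^{-1}\preceq X^{-1}$. We also use $0\preceq W_t\preceq\|g_t\|^2I$.

\begin{proof}
We have $A_t=\big((W_1+\dots+W_t)^{1/2}+\delta\sqrt t\,I\big)^{-1}$. Hence $A_t\preceq A_{t-1}$ for $t\ge2$, and
\[
\frac{1}{(G+\delta)\sqrt t}\,I\preceq A_t\preceq\frac{1}{\delta\sqrt t}\,I .
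\]
It follows that $\sum_{t=1}^T\|A_tg_t\|^2\le G^2(1+\log T)/\delta^2$ and $\sum_{t=1}^T\gamma_t\ge\sqrt T/(G+\delta)$. Also, $Q_t\le\mathrm{tr}(A_{t-1}-A_t)$ for $t\ge2$, so $\sum_{t\ge2}Q_t\le d/\delta$ and $\sum_{t\ge2}Q_t^2\le(d/\delta)^2$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:batch}}

\begin{proof}
Let $u_t=\nabla f(x_t)$ and $X=\beta_2\V_{t-1}$, and put
\[
P_t=(\V_t^{1/2}+\delta I)^{-1},\qquad R_t=(X^{1/2}+\delta I)^{-1}.
\]
The past determines $R_t$. Its largest and smallest eigenvalues $\rho_t$ and $\mu_t$ satisfy $\rho_t\le1/\delta$, $\rho_t\le\kappa_{\max}\mu_t$ and $\mu_t\ge1/(\sqrt{\beta_2}\,G+\delta)$, the last because $\V_{t-1}\preceq G^2I$.

With $c=\sqrt{1-\beta_2}\,\|g_t\|$ we have $X\preceq\V_t\preceq X+c^2I\preceq(X^{1/2}+cI)^2$. Taking square roots gives $0\preceq\V_t^{1/2}-X^{1/2}\preceq cI$. Therefore
\[
\|P_t\|\le\rho_t,\qquad\|R_t-P_t\|=\big\|R_t(\V_t^{1/2}-X^{1/2})P_t\big\|\le\rho_tc/\delta .
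\]
We also have $\|m_t-g_t\|\le2G\beta_{1,t}$ and, by convexity, $\|m_t\|^2\le\|g_t\|^2+\beta_{1,t}G^2$. Set
\[
\eta=\frac{G\sqrt{1-\beta_2}}{\delta}+\frac{\alpha L}{2\delta},\qquad c_0=G^2\Big(\frac2\delta+\frac{\alpha L}{2\delta^2}\Big).
\]
Then~\eqref{eq:smooth} gives
\begin{align*}
\frac{f(x_{t+1})-f(x_t)}{\alpha}
&\le-\ip{u_t}{R_tg_t}+\ip{u_t}{(R_t-P_t)g_t}+\ip{u_t}{P_t(g_t-m_t)}+\frac{\alpha L}{2}\|P_tm_t\|^2\\
&\le-\ip{u_t}{R_tg_t}+\eta\rho_t\|g_t\|^2+c_0\beta_{1,t}.
\end{align*}
The conditions on $\alpha$ and $\beta_2$ imply $\eta\kappa_{\max}\le\frac23$, so $\eta\rho_t\le\frac23\mu_t$. Since $\E_t\ip{u_t}{R_tg_t}\ge\mu_t\|u_t\|^2$ and $\E_t\|g_t\|^2\le\|u_t\|^2+\sigma^2/M$,
\[
\frac{\E_tf(x_{t+1})-f(x_t)}{\alpha}\le-\frac{\|u_t\|^2}{3(\sqrt{\beta_2}\,G+\delta)}+\frac{\eta\sigma^2}{\delta M}+c_0\beta_1\lambda^{t-1}.
\]
Take expectations, sum over $t\in[T]$, and use $f(x_{T+1})\ge f_*$ and $c_0\beta_1\sum_{t\ge1}\lambda^{t-1}=C$.
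\end{proof}

\section{Proof of Proposition~\ref{prop:norm}}

\begin{proof}
Let $f(x)=\sum_{i=1}^d\sin x_i$, $x_1=0$, $\beta_{1,t}=0$ and $\alpha_t=\alpha=1/\sqrt d$. Let $g_t=\nabla f(x_t)+2\varepsilon_t\mathbf 1$, where $\mathbf 1$ is the all-ones vector and the $\varepsilon_t$ are independent uniform signs. Every coordinate of $g_t$ has sign $\varepsilon_t$ and absolute value in $[1,3]$. Take blocks of size one, any $\delta\in[0,1)$, and $\V_t=(W_t^{1/2}-\delta I)^2$. For $\delta=0$ this is \textsc{RMSprop} with $\beta_2=0$. Then $A_t=\alpha W_t^{-1/2}$, so
\[
\tfrac\alpha3I\preceq A_t\preceq\alpha I,\qquad Q_t\le\alpha,\qquad A_tm_t=A_tg_t=\alpha\varepsilon_t\mathbf 1,\qquad\|A_tg_t\|=1 .
\]
Each coordinate of $x_t$ equals $-\alpha(\varepsilon_1+\dots+\varepsilon_{t-1})$. Since $2\alpha\le\sqrt2<\pi/2$,
\[
\E\|\nabla f(x_t)\|^2=\frac d2\Big(1+(\cos2\alpha)^{t-1}\Big)\ge\frac d2 .
\]
The left side of~\eqref{eq:main} is thus at least $T\alpha d/6=T\sqrt d/6$. The right side is at most $T(C_1+C_2/\sqrt d+C_3/d)+C_4$. Divide by $T$ and let $T\to\infty$.
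\end{proof}

\end{document}
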